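# Designing Node-Survivable Networks with the Fewest Links: A Formula for Large Instances, NP-Hardness and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that every node $v$ has a type $r_v$, that any two nodes can be linked at unit cost, and that any two nodes $s,t$ must be joined by $\min\{r_s,r_t\}$ disjoint paths. For edge-disjoint paths, Chou and Frank showed in 1970 that a degree count gives the minimum number of links. We treat node-disjoint paths. If the largest type is $k\ge3$ and $\sum_v\max\{r_v-2,0\}\ge\frac92k(k-2)$, the same number of links suffices. This threshold is best possible up to a constant factor. In general it is NP-complete to decide whether that number suffices. The problem can be solved in polynomial time for every fixed $k$. For unrestricted types it has a polynomial-time approximation scheme, whose constants come from a compactness argument and are not explicit. These results hold both with and without parallel links.

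## 1 Introduction

This paper asks how many links a network needs in order to survive node failures when some nodes require more protection than others. We use the node type model of Grötschel, Monma and Stoer [GMS92] in its most basic setting, where all links are available and have the same cost.

The corresponding question for link failures has long been settled. Chou and Frank [CF70] constructed networks that meet the obvious degree bound. Frank and Chou [FC70] treated networks without parallel edges, and Frank [F92] solved the more general augmentation problem. The construction of [CF70] is the main tool in the proof in [GMS92] that partition inequalities define facets of the edge survivability polytope. See [GMS95] for a survey.

For node failures, Harary [H62] solved the case of equal types, and Wang and Kleitman [WK73] characterized the degree sequences of $k$-node connected graphs. Both results concern a single, global connectivity. For unequal requirements, Cheriyan and Vetta [CV07] gave an $O(\log k)$-approximation for all metric costs. Hardness is known for augmenting a given graph to meet given pairwise requirements; see [N12]. We know of no earlier formula, hardness result or approximation scheme for the unit cost problem with unequal types, whose input is just a list of numbers.

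We provide all three. The degree bound is attained once the types exceed two by a total of order $k^2$. Below this threshold, the nodes of small type may have to be packed into trees that serve the nodes of large type, and this makes the problem NP-hard. It can nevertheless be approximated within any fixed factor larger than one.

Section 2 fixes the model. Section 3 contains the formula, its consequence for the node survivability polytope, and the hardness proof. The algorithms are in Section 4.

## 2 The Unit Cost Model

Let $V=\{1,\dots,n\}$, with integer **types** $r_1\ge r_2\ge\dots\ge r_n\ge0$. As in [GMS92], we assume $r_1=r_2=k$. We also assume $k\ge3$, since smaller cases are solved by a tree or a cycle.

A **network** is a loopless graph on $V$. We write $\kappa(s,t)$ for the maximum number of $[s,t]$-paths that share no node except $s$ and $t$. Parallel edges between $s$ and $t$ count as different paths. The network is **survivable** if
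$$\kappa(s,t)\ge r_{st}:=\min\{r_s,r_t\}\qquad\text{for all }s\ne t.$$
The minimum number of edges of a survivable network is denoted by $\nu$.

In the **parallel model**, which is that of [GMS92], parallel edges are allowed. In the **simple model** they are forbidden, and we require $k\le n-1$. Statements apply to both models unless we say otherwise.

Put $a^+:=\max\{a,0\}$, and let $n_+$ be the number of nodes of positive type. Define
$$X:=\sum_{v\in V}(r_v-2)^+,\qquad D:=2n_++X,\qquad \beta:=\lceil D/2\rceil .$$
We call $X$ the **excess**. The number $D$ is the sum of the types when type 1 is counted as 2. The partition inequality [GMS92, (3.7)], with one node of positive type in each class, gives
$$\nu\ge\beta. \tag{2.1}$$
For edge-disjoint paths in the parallel model, $\beta$ is the optimum [CF70].

**(2.2) Lemma.**

(a) In the parallel model, replacing each $r_v$ by $\min\{r_v,n-1\}$ lowers $\nu$ by exactly $\sum_{s<t}(r_{st}-n+1)^+$.

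(b) Let $U\subseteq V$ and $j_v\le n-1$ for $v\in U$. If each $v\in U$ is adjacent to all other nodes of $\{1,\dots,j_v+1\}$, then $\kappa(s,t)\ge\min\{j_s,j_t\}$ for $s,t\in U$.

(c) If a simple network has $\kappa(s,t)<n-1$, then adding at most two edges increases $\kappa(s,t)$ and keeps the network simple.

**Proof.** (a) A survivable network has at least $r_{st}-n+2$ edges between $s$ and $t$. Deleting $(r_{st}-n+1)^+$ of them lowers $\kappa(s,t)$ by that amount. It destroys no adjacency, so it affects no other pair. Conversely, these edges can be added to any solution for the reduced types.

(b) Use the common neighbors, and the edge $st$ if it is present.

(c) Take a maximum path system. If $st$ is not an edge, add it. Otherwise, if some node is unused, join it to $s$ and $t$. Otherwise some path has at least two inner nodes. Join the first of them to $t$ and the last to $s$. □

By (a), our algorithms may assume $k\le n-1$. Counting degrees and applying (b) to the nodes of positive type then gives
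$$D/4\le\nu\le2D. \tag{2.3}$$

## 3 Structural and Polyhedral Results

We merge nodes into connected groups and connect the groups by a highly connected graph. This is a form of the familiar operation of splitting a node into a tree.

### 3.1 Groups and Pieces

Suppose that a network contains disjoint node sets, called **groups**, each of which induces a connected subgraph. A node $v$ is **$j$-anchored** if one of the following holds:

- $\{v\}$ is a group; or
- there are $j$ paths from $v$ to $j$ groups not containing $v$, such that the $j$ sets formed by a path and its end group have pairwise only $v$ in common.

**(3.1) Lemma.** Let $H$ be a simple $K$-node connected graph whose nodes are the groups. Suppose that the network has an edge between any two groups that are adjacent in $H$. If $j\le K$ and $s,t$ are $j$-anchored, then $\kappa(s,t)\ge j$.

**Proof.** Delete fewer than $j$ elements, each of which is a node other than $s,t$ or an edge between $s$ and $t$. By Menger's theorem it suffices to show that $s$ and $t$ remain connected.

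Call a group intact if it contains no deleted element. Each deleted element destroys at most one node or edge of $H$. Hence all intact groups lie in one component.

If $\{s\}$ is a group, it is intact. Otherwise each deleted element affects at most one of the $j$ paths from $s$ together with its end group. So $s$ still reaches an intact group. The same holds for $t$. □

A **stub** is a half-edge whose other end has not yet been chosen. Let $A\subseteq V$, possibly empty. A **piece over $A$** is a connected graph $Q$ on nodes outside $A$, together with some edges to $A$ and some stubs, that has the following property. Each node $v$ of $Q$ starts $r_v$ paths that have only $v$ in common, run inside $Q$, and end in distinct nodes of $A$ or distinct stubs.

A single node $v$ with $r_v$ stubs is a piece. Adding stubs to a piece gives a piece.

Two disjoint pieces with $t_1,t_2\ge2$ stubs are **joined** by turning one stub of each into a common edge. The result is a piece with $t_1+t_2-2$ stubs, because a path that ended in the lost stub can be continued through the other piece to another stub.

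Now suppose that some disjoint pieces are the nodes of a simple graph $H$, and that each has degree at least its number of stubs. We **assemble** them by inserting one edge for each edge of $H$. At each end we use a free stub if there is one, and any node of the piece otherwise. Different stubs of a piece then lead to different pieces. Regard these pieces and the single nodes of $A$ as groups. Then every node $v$ of a piece is $r_v$-anchored.

The graph $H$ will come from the following lemma.

**(3.2) Lemma.** Let $K\ge3$, and let $a\ge d_1\ge\dots\ge d_h\ge K$ be integers such that $\sum d_i$ is even. Suppose that
$$4hK\ge(a+K+1)^2\quad\text{and}\quad K(h-K+1)-(K-1)(a-K+2)\ge2(h-K).$$
Then a simple $K$-node connected graph with degrees $d_i$ exists and can be found in polynomial time.

**Proof.** By the theorem of Erdős and Gallai [EG60], a simple graph with these degrees exists if
$$\sum_{i\le j}d_i\le j(j-1)+\sum_{i>j}\min\{d_i,j\}\quad\text{for all }j.$$
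The first hypothesis implies $h\ge a+1$, which settles $j\le K$. For $j>K$ it suffices that $j(a+K+1-j)\le hK$, and this also follows from the first hypothesis.

Wang and Kleitman [WK73] proved, constructively, that a graphic sequence with $d_h\ge K$ has a $K$-node connected realization if and only if
$$\sum_{i\ge K}d_i-\sum_{i<K}d_i+(K-1)(K-2)\ge2(h-K).$$
This follows from the second hypothesis. □

### 3.2 A Formula for Large Excess

**(3.3) Theorem.** If $X\ge\frac92k(k-2)$, then $\nu=\beta$. A simple survivable network with $\beta$ edges can be found in polynomial time.

**(3.4) Algorithm**

Step 1. Ignore the nodes of type 0. Give every other node $v$ exactly $\max\{r_v,2\}$ stubs.

Step 2. Set node 1 aside. Scan the other nodes, joining each to the current piece. As soon as the current piece has at least $k$ stubs, declare it a group and start a new piece. Finally join the unfinished piece, if there is one, to node 1, which gives the last group.

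Step 3. If the total number of stubs is odd, add one stub.

Step 4. Find a simple $k$-node connected graph on the groups in which the degree of each group is its number of stubs. Assemble the groups along this graph.

**Proof (of Theorem).** After Step 3, each group has between $k$ and $2k-2$ stubs. Joining preserves the sum, over all pieces, of the number of stubs minus two. Hence the number $h$ of groups satisfies $h(2k-4)\ge X$, and so $h\ge9k/4$.

Apply Lemma (3.2) with $K=k$ and $a=2k-2$. Its hypotheses become $4hk\ge(3k-1)^2$ and $h\ge2k$, and both hold. Thus Step 4 can be carried out.

The resulting network is simple, and its degree sum is $D$ or $D+1$. It is survivable by Lemma (3.1) and optimal by (2.1). □

The theorem also covers arbitrary pairwise requirements. Let $r_v$ be the largest requirement involving $v$. If all $r_v\ge2$ and the hypothesis of the theorem holds, the same network is optimal, by the degree bound.

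### 3.3 The Partition Inequality

Let $k\mathrm{NCON}(G;r)$ be the convex hull of the incidence vectors of the survivable subgraphs of $G=(V,E)$. For large excess we obtain the node version of the case of [GMS92, Theorem (3.8)] that is proved there in full. No parallel edges are needed.

**(3.5) Theorem.** Let $G$ have at least one edge between any two nodes. Suppose that all $r_v\ge2$, that $\sum r_v$ is odd, and that $X\ge50(k+2)^2$. Then $x(E)\ge\beta$ defines a facet of $k\mathrm{NCON}(G;r)$.

**Proof.** The inequality is valid, and it is strict for $G$ itself. Suppose that $b^Tx$ is constant on the survivable subgraphs with $\beta$ edges. It suffices to show that all $b_e$ are equal.

Put $K:=k+2$ and fix distinct nodes $w,u$. Form groups as in Step 2, with three changes. Close a group when it has at least $K+1$ stubs. Start the first group $P_w$ with $w$ and the second group $P_u$ with $u$. Join the unfinished piece to the last group. We can arrange that $w$ takes part in at most one join and therefore keeps a stub. Remove that stub.

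There are now at least $16K$ groups. Each has between $K$ and $3K$ stubs, and the total is even. Lemma (3.2), with $a=3K$, gives a $K$-node connected graph $H$ with these degrees. Let $\Gamma(P)$ consist of a group $P$ and its neighbors in $H$.

Suppose that $P_wP_u$ is an edge of $H$. The groups outside $\Gamma(P_w)$ have degree sum at least $12K^2$, and the groups in $\Gamma(P_u)$ have degree sum less than $12K^2$. So some edge $P'P''$ has $P'\notin\Gamma(P_w)$ and $P''\notin\Gamma(P_u)$. Replace $P_wP_u$ and $P'P''$ by $P_wP'$ and $P_uP''$. The graph stays simple and $k$-node connected. We may therefore assume $P_u\notin\Gamma(P_w)$.

Assemble the groups into a network $N$. Let $U$ be the union of the groups outside $\Gamma(P_w)$. For every edge $e$ between $w$ and $U$, the network $N+e$ has $\beta$ edges, and it is survivable by Lemma (3.1). Hence $b$ is constant on these edges.

The set $U$ contains $u$. It also carries more than half of the excess, because $\Gamma(P_w)$ carries less than $25K^2$. So the sets $U$ obtained for different $u$ intersect. Thus $b$ is constant on the edges at $w$, for every $w$, and hence on $E$. □

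### 3.4 A Counting Bound and NP-Completeness

Let $P$ be a node set of a graph and let $t\in P$. Let $\mathcal C$ be the set of those components of the graph minus $P$ that are adjacent to $t$. An edge at a node of $P\setminus\{t\}$ is **useful** if its other end is $t$ or lies in a member of $\mathcal C$.

Among disjoint $[s,t]$-paths, at most $|P|-2$ have an inner node in $P$. So each $s\in P\setminus\{t\}$ has at least $\kappa(s,t)-|P|+2$ useful edges.

**(3.6) Lemma.** The number of useful edges is at most
$$\deg(t)+\sum_{C\in\mathcal C}\sum_{u\in C}(\deg(u)-2).$$
If equality holds, then every $C\in\mathcal C$ is a tree and has exactly one edge to $t$.

**Proof.** Let $C\in\mathcal C$ have $o$ edges to $P$, of which $a\ge1$ go to $t$. Then $o-2\le\sum_{u\in C}(\deg(u)-2)$, with equality only if $C$ is a tree. The number of useful edges entering $C$ is $o-a\le(o-2)+a$, with equality only if $a=1$. Sum over $\mathcal C$ and add the edges between $t$ and $P$. □

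For example, take $m\le k$ nodes of type $k$ as the set $P$, and let all other nodes have type 2. There are at least $(m-1)(k-m+2)$ useful edges, so the lemma yields
$$2\nu\ge D+(m-2)(k-m+1).$$
For $m=k\ge4$ we obtain $X=k(k-2)$ and $\nu>\beta$. The threshold in Theorem (3.3) therefore cannot be lowered by more than the factor $9/2$.

**(3.7) Theorem.** It is NP-complete to decide whether $\nu=\beta$, even if $3\le r_v\le n-1$ for all $v$.

**Proof.** Membership in NP is clear. We reduce from 3-Partition, which is strongly NP-complete [GJ79]. We are given integers $a_1,\dots,a_{3q}$ with sum $qb$ and $b/4<a_i<b/2$. The question is whether they can be split into $q$ sets of sum $b$. Such sets are necessarily triples.

Take a set $P$ of $m:=b+2$ nodes of type $k:=m-1+q$. For each $i$, take one node of type $a_i+2$. The sum of the types is $m(m-1)+q(2b+8)$, which is even. So $\nu=\beta$ if and only if some survivable network has $\deg(v)=r_v$ for all $v$.

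Suppose that the triples exist. Make $P$ a clique, and join the nodes of each triple into a piece. This piece has $b+2=m$ stubs, which we attach to the $m$ different nodes of $P$. All degrees are now correct. Two nodes of $P$ are connected by $1+(m-2)+q=k$ disjoint paths. All other pairs are covered by Lemma (3.1), with the single nodes of $P$ as groups and $K=m-1$.

Conversely, let a survivable network have $\deg(v)=r_v$ for all $v$, and let $t\in P$. There are at least $(m-1)(q+1)$ useful edges. The bound in Lemma (3.6) is at most
$$k+\sum_i a_i=(m-1)(q+1).$$
So equality holds throughout. Since all $a_i>0$, every component of the network minus $P$ belongs to $\mathcal C$. Each component is therefore a tree with exactly one edge to $t$.

This is true for every $t\in P$, so exactly $m$ edges leave each component. Counting degrees in the tree shows that its numbers $a_i$ add up to $m-2=b$. □

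In particular, it is NP-complete to decide whether a degree sequence has a realization with $\kappa(s,t)=\min\{\deg(s),\deg(t)\}$ for all $s\neq t$.

## 4 Exact and Approximation Algorithms

Throughout this section $k\le n-1$.

### 4.1 Bounded Types

**(4.1) Theorem.** An optimal network can be found in time $2^{O(k^2\log k)}+n^{O(1)}$.

**Proof.** By Theorem (3.3) we may assume $X<\frac92k(k-2)$. Then $\nu\le n_++O(k^2)$. If $n<9k^2$, this follows from (2.3). Otherwise raise $\lceil\frac92k(k-2)\rceil$ nodes of type at most 2 to type 3 and apply Theorem (3.3).

Take an optimal network and drop its isolated nodes. It is connected, and its number of edges exceeds its number of nodes by $O(k^2)$. Repeatedly remove nodes of degree at most two, as follows. If the node has only one neighbor, delete it. If it has two, replace it by an edge between them, unless this creates a parallel edge in the simple model. Each step saves at least one edge and keeps the remaining nodes survivable.

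At the end, all degrees are at least two and $\sum(\deg(v)-2)=O(k^2)$. Any remaining node of degree two lies in a triangle and so has a neighbor of larger degree. Hence $O(k^2)$ nodes and edges remain, including all nodes of type at least 3.

Conversely, a node of type 1 or 2 can be added to any survivable network at the cost of one edge. All nodes of type at least 2 lie in one block, and we subdivide an edge of that block.

It therefore suffices to enumerate the survivable networks with $O(k^2)$ nodes and edges that contain all nodes of type at least 3, and to insert the missing nodes of positive type. Nodes of equal type are interchangeable, which gives the time bound. □

### 4.2 Arbitrary Types

**(4.2) Theorem.** For every fixed $\varepsilon>0$ there is a polynomial-time algorithm that finds a survivable network with at most $(1+\varepsilon)\nu$ edges.

We separate a constant number of nodes of very large type. The other nodes of large type are handled by the $r$-cover relaxation of [GMS92]. The nodes of small type are packed into pieces from a finite list, in the spirit of the bin packing scheme of [FL81].

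We may assume that $1/\varepsilon\ge2$ is an integer, and it suffices to obtain $\nu+O(\varepsilon D)$ edges. The constants hidden by $O(\cdot)$ are absolute. The word "constant" otherwise means a number depending only on $\varepsilon$.

For a vector $\rho$ on a set of $h$ nodes, put
$$\operatorname{def}(\rho):=\max\bigl\{\rho(T)-|T|(h-|Z|-1)-\rho(Z)\;:\;T,Z\text{ disjoint node sets}\bigr\}.$$

**(4.3) Lemma.** There is an integer constant $\Delta$ with the following property. Given integers $0\le\rho_v\le h-1$ on a set $U_0$ of $h$ nodes, one can find in polynomial time a simple graph with $\deg(v)\ge\rho_v$ and $\kappa(s,t)\ge\min\{\rho_s,\rho_t\}$ that has at most
$$\tfrac12\bigl(\rho(U_0)+\operatorname{def}(\rho)\bigr)+2\varepsilon\rho(U_0)+\Delta h$$
edges.

**Proof.** On the complete graph, minimize $\sum y_e$ subject to $y(\delta(v))\ge\rho_v$ and $0\le y\le1$. The dual program maximizes
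$$\sum_v\rho_vu_v-\sum_{v<w}(u_v+u_w-1)^+$$
over $u\ge0$. Since $\rho_v\le h-1$, we may assume $u\le1$. The maximum is attained at a point determined by equations of the forms $u_v=0$, $u_v=1$ and $u_v+u_w=1$, and such a point is half-integral. Putting $T=\{v:u_v=1\}$ and $Z=\{v:u_v=0\}$ shows that the optimum value is $\frac12(\rho(U_0)+\operatorname{def}(\rho))$. Round up a basic optimal solution $y$. This adds at most $h$ to its value.

Next add a graph $F$ of constant maximum degree in which any disjoint sets $U,U'$ with no edge between them satisfy
$$|U||U'|\le(\varepsilon/4)^2(h-|U|)(h-|U'|).$$
Such a graph can be built in polynomial time, by [A21] and the expander mixing lemma [HLW06]. For bounded $h$ the complete graph will do.

Let $Y$ be a set of $z\le(1-\varepsilon)h$ nodes. Split the other $R=h-z\ge\varepsilon h$ nodes into unions $U,U'$ of components of $F-Y$, with $|U|\le|U'|$. Then $|U|\le(\varepsilon/8)(|U|+z)$, so $|U|\le\varepsilon z/7\le R/7$. Adding components one at a time, we see that one of them has at least $5R/7$ nodes. This component misses at most $\varepsilon z$ nodes of $F-Y$.

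Finally, if $\rho_v+1>(1-\varepsilon)h$, join $v$ to all other nodes. Otherwise add edges at $v$ until it has degree greater than $(1+\varepsilon)(\rho_v+1)$ or is adjacent to all other nodes. This takes at most $2\varepsilon(\rho_v+1)+2$ edges per node, which gives the stated count.

Let $j=\min\{\rho_s,\rho_t\}$. If $s$ is adjacent to all other nodes, then $\kappa(s,t)\ge\deg(t)\ge j$, and likewise with $s$ and $t$ exchanged. Otherwise let $Y$ consist of $s$, $t$ and fewer than $j$ further nodes. Then $|Y|\le j+1\le(1-\varepsilon)h$. Both $s$ and $t$ have more than $(1+\varepsilon)|Y|$ neighbors, so both have a neighbor in the large component of $F-Y$. Menger's theorem gives $\kappa(s,t)\ge j$. □

**A finite list of pieces.** For a piece $Q$ over $A$, let $|Q|$ be its number of nodes, $t(Q)$ its number of stubs, and $e(Q)$ its number of edges, including those to $A$. Its **profile** consists of:

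- the number of its nodes of each type;
- for each pair $s,t\in A$, the maximum number $f_{st}(Q)$ of disjoint $[s,t]$-paths whose nonempty interiors lie in $Q$;
- the cost $\gamma(Q):=e(Q)+t(Q)/2$, where a single stub is counted as two;
- the number $\xi(Q):=(t(Q)-2)^+$.

For a collection of pieces, $f_{st}$, $\gamma$ and $\xi$ denote the sums of these numbers.

For an even integer $L\ge2$, put $K:=(L+\Delta)/\varepsilon$. Consider all possible pieces over a set of $L$ nodes that have types at most $K$ and degrees, including stubs, at most $K^2$. In the simple model, consider only simple pieces.

Their profiles, divided by $|Q|$, form a bounded subset of a space of fixed dimension. Hence there is a finite list $\mathcal Q_L$ of such pieces that approximates every normalized profile within $\varepsilon/K^2$ in each coordinate. (The same compactness argument is used in the theory of graph limits; see [L12].) Choose an integer $M(L)\ge2K$ with $M(L)\ge(K^2+K)|Q|$ for all $Q\in\mathcal Q_L$.

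**Preparing the instance.** By (2.3), an optimal network has at most $4D$ non-isolated nodes. We discard surplus nodes of type 0, so that $n\le5D$. If $n$ is below a constant, we solve the problem by enumeration. So we may assume that $n$ and $D$ exceed any given constant.

Put $L_1:=2$ and $L_{i+1}:=2M(L_i)$. The index ranges $(L_i/2,M(L_i)]$, $i=1,\dots,1/\varepsilon$, are disjoint. In one of them the types add up to at most $\varepsilon D$. Fix the corresponding $L$, $K$ and $M=M(L)$, and put $k':=r_M$. Then
$$Lr_{L+1}\le2\varepsilon D,\qquad Mk'\le2\varepsilon D.$$

Lower the types of the nodes $L+1,\dots,M$ to $k'$. This does not increase $\nu$. The original requirements can be restored at the end by Lemma (2.2)(b), with $U=\{1,\dots,M\}$ and $j_v=\min\{r_v,r_{L+1}\}$ in terms of the original types. That takes $O(\varepsilon D)$ edges. From now on $r$ and $\nu$ refer to the lowered types, while $D$ keeps its value.

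Let $A:=\{1,\dots,L\}$. Let $B$ consist of the next
$$\min\bigl\{n-L,\ \max\{k'+M+1,\ |\{v>L:r_v>K\}|\}\bigr\}$$
nodes, and let $S$ be the set of the remaining nodes. The nodes of $S$ have type at most $K$. For $v\in B$, put $\rho_v:=\max\{r_v-L,K\}$, and let $\Phi:=\operatorname{def}(\rho)$. We have
$$M<|B|=O(D/K),\qquad \rho_v<|B|.$$
At most $k'+M+1$ nodes of $B$ have type at most $K$. Therefore
$$\sigma:=\sum_{v\in B}\bigl(\rho_v-(r_v-L)\bigr)\le L|B|+K(k'+M+1)=O(\varepsilon D),$$
and all terms of this sum are nonnegative.

The next two lemmas give matching upper and lower bounds.

**(4.4) Lemma.** Let $S$ be partitioned into pieces over $A$, each with at most $M$ stubs. Then one can build in polynomial time a network with at most
$$\gamma+\tfrac12\rho(B)+\tfrac12(\Phi-\xi)^++O(\varepsilon(D+\gamma))$$
edges that meets all requirements except possibly those between two nodes of $A$. For $s,t\in A$ it satisfies $\kappa(s,t)\ge L-1+|B|+f_{st}$. The network is simple if the pieces are.

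**Proof.** Leave the pieces without stubs aside, and give a second stub to each piece that has only one. Pieces with at least $K$ stubs become groups. Join the others, one after another, into groups with between $K$ and $2K$ stubs, adding stubs to the last group if necessary.

Call these the *new groups*, and let $\rho_P\in[K,M]$ be the number of stubs of a new group $P$. Then $\sum_P\rho_P\ge\xi$. The nodes of $B$ are further groups, without stubs. The total number of groups is $h=O((D+\gamma)/K)$.

Apply Lemma (4.3) to the extended vector $\rho$, and assemble the groups along the resulting graph $H$. This graph is $K$-node connected. Make $A$ a clique, and give each node of $A$ an edge to every group to which it has none.

*Connectivity.* Disjoint paths in $H$ give disjoint paths in the network.

- Two nodes $s,t\in B$ have $L$ paths through $A$ and $\min\{\rho_s,\rho_t\}$ further paths through $H$.
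- Nodes $s\in A$ and $t\in B$ have one edge, $L-1$ paths through $A$, and $\rho_t$ paths through the neighbors of $t$ in $H$.
- A pair with a node in $S$ needs at most $K$ paths. Lemma (3.1) provides them, with the single nodes of $A$ added to $H$ as groups adjacent to all others. The nodes of pieces without stubs are anchored in $A$.
- Two nodes of $A$ have their edge and paths through $A$, through $B$ and through the pieces.

*Number of edges.* We first bound $\operatorname{def}$ for the extended vector. Consider sets $T,Z$ with $|T|>M$, and put $p:=h-|Z|\ge|T|$. Moving a new group $P$ into $Z$ changes the expression in the definition by $|T|-\rho_P$ if $P\notin T$, and by $|T|+p-2-2\rho_P$ if $P\in T$. Both changes are nonnegative.

So the maximum is attained with $|T|\le M$ or with all new groups in $Z$. In the first case it is at most $M\max\{k',M\}=O(\varepsilon D)$. In the second it is at most $\Phi-\xi$.

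The edges of the pieces, the joining edges and the term $\frac12\sum_P\rho_P$ add up to at most $\gamma+K/2$. The other error terms are $2\varepsilon(\rho(B)+\sum_P\rho_P)$ and $(\Delta+L)h+L^2$. Both are $O(\varepsilon(D+\gamma))$. □

**(4.5) Lemma.** Let an optimal network have $\mu_{st}$ edges between $s,t\in A$, and put $\mu:=\sum_{s<t}\mu_{st}$. Then all but at most $4D/K^2$ nodes of $S$ can be partitioned into pieces over $A$ with degrees at most $K^2$, simple in the simple model, whose sums $f^*_{st},\gamma^*,\xi^*$ satisfy
$$\nu\ge\mu+\gamma^*+\tfrac12\rho(B)+\tfrac12(\Phi-\xi^*)^+-O(\varepsilon D),$$
$$r_{st}\le\mu_{st}+L-2+|B|+4D/K^2+f^*_{st}\qquad(s,t\in A).$$

**Proof.** Let $B^*$ consist of $B$ and the nodes of $S$ of degree greater than $K^2$. By (2.3), $|B^*\setminus B|\le4D/K^2$. Take the components of the network on $S\setminus B^*$, keep their edges to $A$, and turn their edges to $B^*$ into stubs.

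These components are pieces. Indeed, let $v\in S\setminus B^*$. The set $A\cup B$ has more than $K\ge r_v$ nodes, all of type at least $r_v$. So fewer than $r_v$ nodes cannot separate $v$ from it. By Menger's theorem, $v$ has $r_v$ paths to distinct nodes of $A\cup B^*$ that share only $v$ and have no inner node in that set.

The second inequality follows by counting the paths that use a node of $A\cup B^*$ as an inner node.

For the first inequality, delete $A$, delete the pieces with at most one stub, and contract each remaining piece to a node. Call the resulting graph $G'$, and write $\deg'$ for its degrees. Counting edges gives
$$\nu\ge\mu+\gamma^*+\tfrac12\sum_{v\in B^*}\deg'(v).$$

Between two nodes $s,t\in B$, at least $r_{st}-L$ of the disjoint paths avoid $A$. These paths cannot enter a piece with at most one stub, so they survive as walks in $G'$. Hence $\deg'(v)\ge r_v-L$ for all $v\in B$ except possibly the first node of $B$, whose type is $k'$. This gives
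$$\sum_{v\in B^*}\deg'(v)\ge\rho(B)-\sigma-k',$$
which suffices if $\Phi\le\xi^*$.

Otherwise, let $T,Z\subseteq B$ attain $\Phi$. Then $T\ne\emptyset$. Let $P:=B\setminus Z$, and let $t$ be a node of largest type in $T$. In $G'$, each $s\in T\setminus\{t\}$ has at least $r_s-L-|P|+2$ useful edges with respect to $P$ and $t$. The number of useful edges is therefore at least
$$\rho(T)-\sigma-k'-|T|(|P|-1)=\Phi+\rho(Z)-\sigma-k'.$$
By Lemma (3.6), it is at most
$$\deg'(t)+\sum_{v\in B^*\setminus P}\deg'(v)+\xi^*.$$
Moreover, $\sum_{v\in P\setminus\{t\}}\deg'(v)\ge\rho(P)-\sigma-2k'$. Adding the two estimates yields
$$\sum_{v\in B^*}\deg'(v)\ge\rho(B)+\Phi-\xi^*-2\sigma-3k'.\qquad\square$$

**(4.6) Algorithm**

Prepare the instance as above. Run Steps 1 to 3 for every choice of integers $\lambda_Q\ge0$, $Q\in\mathcal Q_L$, with $\sum\lambda_Q|Q|\le|S|$.

Step 1. Take $\lambda_Q$ copies of each $Q$. Fill as many of their positions as possible with nodes of $S$ of the prescribed type, and fill the other positions with any remaining nodes of $S$. Each node left over forms a piece by itself. Give $r_v$ additional stubs to every misplaced or leftover node $v$.

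Step 2. Build the network of Lemma (4.4).

Step 3. Raise $\kappa(s,t)$ to $r_{st}$ for all $s,t\in A$. Use parallel edges in the parallel model, and Lemma (2.2)(c) in the simple model.

Keep the smallest network found, and restore the requirements that were lowered in the preparation.

**Proof (of Theorem (4.2)).** There are polynomially many choices of $\lambda$. Step 1 always produces pieces with at most $M$ stubs, so every choice leads to a survivable network. We exhibit one good choice.

Assign each piece of Lemma (4.5) to a member of $\mathcal Q_L$ that approximates its normalized profile. Let $m_Q$ be the total number of nodes assigned to $Q$, and put $\lambda_Q:=\lfloor m_Q/|Q|\rfloor$. In each coordinate, the total profile of the copies differs from that of the pieces of Lemma (4.5) by at most
$$\theta:=\varepsilon n/K^2+\text{constant}=O(\varepsilon D/K^2).$$

At most $4D/K^2+K\theta$ nodes of positive type are misplaced or left over. Each of them increases $\gamma$ by at most $K$ and decreases neither $\xi$ nor any $f_{st}$. Hence
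$$\gamma\le\gamma^*+O(\varepsilon D),\qquad\xi\ge\xi^*-\theta,\qquad f_{st}\ge f^*_{st}-\theta.$$
Also $\gamma^*\le\nu\le2D$. By Lemmas (4.4) and (4.5), Step 2 uses at most $\nu-\mu+O(\varepsilon D)$ edges.

After Step 2, a pair $s,t\in A$ lacks at most $(\mu_{st}-1)^++4D/K^2+\theta$ paths. In the simple model the first term is zero. Since $L\le\varepsilon K$, Step 3 adds at most $\mu+O(\varepsilon D)$ edges in either model.

The final network has at most $\nu+O(\varepsilon D)$ edges. By (2.3), applied to the original types, this is at most $1+O(\varepsilon)$ times the optimum. Rescaling $\varepsilon$ completes the proof. □

Two points remain open. The best threshold in Theorem (3.3) lies between $k(k-2)$ and $\frac92k(k-2)$ for $k\ge4$, and we have not determined it. Also, our proof shows that the lists $\mathcal Q_L$ exist but does not bound their size. Theorem (4.2) therefore provides an algorithm for each fixed $\varepsilon$, with no explicit bound on how its running time depends on $\varepsilon$.
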